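\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Vaddi--Rajan Upper Bound for Index Coding with Symmetric Neighboring Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In index coding with symmetric neighboring interference, $K$ messages lie on a cycle. Each receiver wants its own message and knows all the others except the $D$ that follow it and the $U$ that precede it, where $0\le U\le D$ and $U+D<K$. Vaddi and Rajan bounded the broadcast rate by $D+1+a_{min}/b_{min}$. They showed that this rate is achieved over every finite field and is the least in their family of rates $D+1+a/b$. We give a short self-contained proof, with codes of the same dimension and length over every field. Their recursively built encoding matrix is replaced by one that records how two equal-length subdivisions of an interval overlap. Every determinant needed for decoding then has exactly one nonzero term. The least rate in the family is identified by one subtraction. The proof uses no recursion, code duality or field extension.
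\end{abstract}

\section{Introduction and Background}
\label{sec1}

In index coding, introduced by Birk and Kol \cite{BK}, a sender broadcasts over a noiseless channel to receivers that already hold some of the messages. A single unicast index coding problem (SUICP) has messages $x_0,\dots,x_{K-1}$ and receivers $R_0,\dots,R_{K-1}$, and $R_k$ wants $x_k$. The side-information graph $G$ records which messages each receiver holds. Let $\beta_t(G)$ be the least number of broadcast bits that lets every receiver decode when the messages have $t$ bits each. The broadcast rate is $\beta(G)=\inf_t\beta_t(G)/t$, and the capacity is its reciprocal.

A $b$-dimensional vector linear index code of length $n$ over a field $\mathbb F$ takes $x_k\in\mathbb F^b$ and broadcasts $n$ linear combinations of the $Kb$ message symbols, from which every receiver can decode. Its rate is $n/b$. Such a code over $\mathbb F_2$ shows that $\beta(G)\le n/b$.

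\subsection{Index coding with symmetric neighboring interference}

Fix integers $K,D,U$ with $0\le U\le D$ and $U+D<K$. In the $(K,D,U)$ SUICP with symmetric neighboring interference (SUICP-SNI), $R_k$ knows every message except
\[
x_{k-U},\dots,x_{k-1},\,x_k,\,x_{k+1},\dots,x_{k+D},
\]
with subscripts read modulo $K$.

Maleki, Cadambe and Jafar \cite{MCJ} proved that $\beta(G)\ge D+1$, and that the broadcast rate is $D+1$ in the limit $K\to\infty$. Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained $\beta(G)=K/\lfloor K/2\rfloor$ for $U=D=1$. Vaddi and Rajan \cite{VRcap} obtained $\beta(G)=D+1$ for $U+1=\gcd(K,D+1)$.

For general parameters, the main theorem of Vaddi and Rajan \cite[Theorem 3]{VR} is
\begin{equation}
\label{main}
\beta(G)\le R_{airm}(K,D,U)=D+1+\frac{a_{min}}{b_{min}}.
\end{equation}
The pair $(a_{min},b_{min})$, recalled in Definition \ref{defmin}, minimizes $a/b$ over a set $\mathbf S$ of integer pairs \cite[Theorem 2]{VR}. The bound is achieved by a $b_{min}$-dimensional code over every finite field.

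\subsection{Review of the known proofs}

The proof of \eqref{main} has a coding part and an arithmetic part.

For the coding part, \cite{VR} quotes \cite{VRnear}, which rests on \cite{VRcap}. The encoder is an adjacent independent row (AIR) matrix, assembled from identity blocks by following the Euclidean algorithm. Decoding is verified in four cases, using three lemmas on the distances between the ones of that matrix.

Vaddi and Rajan later shortened this part by splitting the message symbols into residue classes \cite[Theorem 1]{VRred}. What remains is to find a $p\times q$ matrix in which any $q$ cyclically adjacent rows are independent. For this they quote the corresponding property of AIR matrices. Over a large field a Vandermonde matrix will do. That suffices for the numerical inequality, but it does not give codes of the stated dimension over every field.

Hollmann and Tolhuizen \cite{HT} had already constructed such matrices over every finite field, for burst erasure correction. They gave three proofs.
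\begin{itemize}
\item The first uses a duality lemma, two extension theorems and a Euclidean induction.
\item The second adds one vector at a time, using an inductive lemma on intersections of hyperplanes.
\item The third uses binomial coefficients modulo the characteristic and two inductive invertibility lemmas.
\end{itemize}
The shortest earlier route to the coding part that we know combines \cite{VRred} with one of these proofs.

The arithmetic part \cite[Section III]{VR} takes three lemmas, the general solution of B\'ezout's equation, and a division argument with four cases.

\subsection{Contributions}

We simplify both parts, and our proof relies on none of the results just reviewed.
\begin{itemize}
\item We define the required matrix directly, so that any $q$ cyclically adjacent rows have a determinant with a single nonzero term (Lemma \ref{lemdet}). This gives a code of the same dimension and length as the AIR code, over every field, with a different encoding matrix.
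\item We start from the pair of least ratio and show that it has the least $a$, which reverses the order taken in \cite{VR}. Minimality and uniqueness then follow from the same subtraction (Theorem \ref{thmmin}).
\end{itemize}

The residue classes in Theorem \ref{thmcode} are those of \cite{VRred}. Up to the order of its rows, our matrix has a familiar staircase pattern. It occurs in the north-west corner rule for transportation problems and in the lattice path matroids called snakes \cite{KMR}. We are not aware of an earlier use of it for the adjacent-row property. The subtraction is the classical mediant argument for Farey fractions \cite[Chapter III]{HW}.

Section \ref{sec2} constructs the codes. Section \ref{sec3} finds the least rate and proves \eqref{main}. Section \ref{sec4} recovers the known special cases, and Section \ref{sec5} concludes. We write $[u:v]$ for $\{u,u+1,\dots,v\}$.

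\section{Vector Linear Index Codes for SUICP-SNI: Achievability}
\label{sec2}

\begin{definition}[\cite{VRnear,VR}]
\label{defS}
Let $\mathbf S$ be the set of integer pairs $(a,b)$ with $a\ge0$, $b\ge1$ and
\[
\gcd\bigl(Kb,\;b(D+1)+a\bigr)\ge b(U+1).
\]
\end{definition}

\begin{definition}
\label{defH}
Let $p\ge q\ge1$ be coprime. Cut $[0:pq-1]$ into $q$ intervals of length $p$, called \emph{blocks}, and name them $B_0,\dots,B_{q-1}$ from left to right. Cut it also into $p$ intervals of length $q$, called \emph{cells}. The first elements $0,q,\dots,(p-1)q$ of the cells are distinct modulo $p$. For $i\in[0:p-1]$, let $A_i$ be the cell whose first element is congruent to $i$ modulo $p$. Define the $p\times q$ matrix $\mathbf H$ by
\[
\mathbf H(i,j)=
\begin{cases}
1&\text{if $A_i$ meets $B_j$,}\\
0&\text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{lemma}
\label{lemdet}
Any $q$ cyclically adjacent rows of $\mathbf H$ have determinant $\pm1$.
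\end{lemma}

\begin{proof}
Take the rows $i-q+1,\dots,i$ modulo $p$. Mark the points of $[0:pq-1]$ that are congruent to $i$ modulo $p$. A cell contains a mark exactly when its first element is congruent to one of $i-q+1,\dots,i$. So the chosen rows are those of the marked cells.

Each block contains exactly one mark. Each cell contains at most one, since $q\le p$. Hence, if $J_0,\dots,J_{q-1}$ are the marked cells from left to right, then $J_k$ meets $B_k$ for every $k$.

With the rows in this order, the determinant is the sum of $\operatorname{sgn}\sigma$ over the permutations $\sigma$ such that $J_k$ meets $B_{\sigma(k)}$ for every $k$. Both lists consist of disjoint intervals running from left to right, so such a $\sigma$ is increasing. The identity is therefore the only term, and the sum is $1$.
\end{proof}

\begin{theorem}
\label{thmcode}
For every $(a,b)\in\mathbf S$ and every field, the $(K,D,U)$ SUICP-SNI has a $b$-dimensional vector linear index code of length $n=b(D+1)+a$.
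\end{theorem}

\begin{proof}
If $n>Kb$, send all symbols uncoded and pad with zeros. Otherwise put
\[
g=\gcd(Kb,n),\qquad p=Kb/g,\qquad q=n/g,
\]
and take $\mathbf H$ from Definition \ref{defH}. Write $x_k=(s_{kb},\dots,s_{kb+b-1})$, with the subscripts of $s$ read modulo $Kb$. Group the symbols into $g$ classes by their subscripts modulo $g$. For each $r\in[0:g-1]$, broadcast
\[
(s_r,s_{r+g},\dots,s_{r+(p-1)g})\,\mathbf H .
\]
This takes $gq=n$ transmissions.

Let $s_t$ be a symbol of $x_k$. Every symbol unknown to $R_k$ has the form $s_{t+e}$ with
\[
-g\le -b(U+1)<e<b(D+1)\le qg .
\]
So in the class of $s_t$, only $s_t,s_{t+g},\dots,s_{t+(q-1)g}$ can be unknown. These multiply $q$ cyclically adjacent rows of $\mathbf H$. The receiver subtracts the contribution of the rest of the class and, by Lemma \ref{lemdet}, solves for $s_t$.
\end{proof}

\section{Finding $R_{airm}(K,D,U)$}
\label{sec3}

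\begin{definition}[\cite{VR}]
\label{defmin}
Let $\mathbf S'$ consist of the pairs $(a,b)\in\mathbf S$ for which $K$ divides $b(D+1)+a$. It contains $(K-D-1,1)$. Let $a_{min}$ be the least first coordinate in $\mathbf S'$, and let $b_{min}$ be the least $b$ with $(a_{min},b)\in\mathbf S'$. Put
\[
R_{airm}(K,D,U)=D+1+\frac{a_{min}}{b_{min}}.
\]
\end{definition}

\begin{remark}
We allow $a=0$, as do Definition 1 and Theorem 4 of \cite{VR}, whereas Definition 2 there asks for $a>0$. The choice matters only when $\gcd(K,D+1)\ge U+1$, which is the condition for $(0,b)\in\mathbf S$. In that case our bound is $D+1$, so \eqref{main} follows under either convention.
\end{remark}

\begin{definition}
Let $\mathbf T$ be the set of integer pairs $(a,b)$ with
\[
a\ge0,\qquad 1\le b\le\frac{K}{U+1},\qquad K\mid b(D+1)+a .
\]
\end{definition}

\begin{lemma}
\label{lemT}
We have $\mathbf T\subseteq\mathbf S'$. Every pair in $\mathbf S$ is a positive rational multiple of a pair in $\mathbf T$. For a pair in $\mathbf S'$, the multiplier can be taken to be an integer.
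\end{lemma}

\begin{proof}
Write $n=b(D+1)+a$ and $g=\gcd(Kb,n)$. If $(a,b)\in\mathbf T$, then $g\ge K\ge b(U+1)$, so $(a,b)\in\mathbf S'$.

If $(a,b)\in\mathbf S$, put $(a',b')=\frac Kg(a,b)$. Then $b'$ is a positive integer at most $K/(U+1)$, and $b'(D+1)+a'=K(n/g)$ is an integer multiple of $K$. Hence $a'$ is an integer and $(a',b')\in\mathbf T$. The multiplier is $g/K$, which is an integer when $K\mid n$.
\end{proof}

\begin{theorem}
\label{thmmin}
Every $(a,b)\in\mathbf S$ satisfies $a_{min}/b_{min}\le a/b$. If $a_{min}>0$, then $b_{min}$ is the only $b$ with $(a_{min},b)\in\mathbf S'$.
\end{theorem}

\begin{proof}
Choose $(\alpha,\gamma)\in\mathbf T$ with $\alpha/\gamma$ least and, subject to this, with $\gamma$ least. This is possible because only finitely many second coordinates occur in $\mathbf T$. By Lemma \ref{lemT}, $\alpha/\gamma$ is the least ratio in all of $\mathbf S$. If $\alpha=0$, then $a_{min}=0$ and we are done. Assume $\alpha>0$.

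Let $(a,b)\in\mathbf T$ have $a\le\alpha$. Then
\begin{equation}
\label{chain}
\alpha b\le a\gamma\le\alpha\gamma ,
\end{equation}
so $b\le\gamma$. If $b<\gamma$, then $(\alpha-a,\gamma-b)$ lies in $\mathbf T$, and its ratio is at most $\alpha/\gamma$ by the first inequality in \eqref{chain}. This contradicts the choice of $(\alpha,\gamma)$. So $b=\gamma$, and \eqref{chain} gives $a=\alpha$.

Thus $(\alpha,\gamma)$ is the only pair in $\mathbf T$ with first coordinate at most $\alpha$. The same holds in $\mathbf S'$, whose pairs are positive integer multiples of pairs in $\mathbf T$. Hence $(\alpha,\gamma)=(a_{min},b_{min})$, and both claims follow.
\end{proof}

\begin{theorem}[Vaddi and Rajan]
\label{thmmain}
The side-information graph $G$ of the $(K,D,U)$ SUICP-SNI satisfies
\[
\beta(G)\le R_{airm}(K,D,U)=D+1+\min_{(a,b)\in\mathbf S}\frac ab .
\]
A $b_{min}$-dimensional vector linear index code achieves the rate $R_{airm}(K,D,U)$ over every field.
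\end{theorem}

\begin{proof}
The equality is Theorem \ref{thmmin}. Theorem \ref{thmcode}, applied to $(a_{min},b_{min})$, supplies the code. Taking the field $\mathbb F_2$ gives the inequality.
\end{proof}

\begin{example}
Take $(K,D,U)=(17,5,1)$, as in \cite[Example 2]{VR}. For $b=1,\dots,8$, the least $a$ with $(a,b)\in\mathbf T$ is
\[
11,\ 5,\ 16,\ 10,\ 4,\ 15,\ 9,\ 3 .
\]
So $(a_{min},b_{min})=(3,8)$ and the rate is $51/8$. Here $g=17$, $p=8$ and $q=3$. The blocks are $[0:7]$, $[8:15]$ and $[16:23]$. From left to right the cells are
\[
A_0,\ A_3,\ A_6,\ A_1,\ A_4,\ A_7,\ A_2,\ A_5 .
\]
Only $A_6=[6:8]$ and $A_7=[15:17]$ meet two blocks. For each $r\in[0:16]$, with $z_i=s_{r+17i}$, the sender broadcasts
\[
z_0+z_3+z_6,\quad z_6+z_1+z_4+z_7,\quad z_7+z_2+z_5 .
\]
The receiver that wants $z_6$ knows $z_1,\dots,z_5$. It reads $z_7$ from the third sum and then $z_6$ from the second.
\end{example}

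\section{Properties of $R_{airm}(K,D,U)$}
\label{sec4}

For a given $b$, the least multiple of $K$ that is at least $b(D+1)$ is $K\lceil b(D+1)/K\rceil$. Lemma \ref{lemT} and Theorem \ref{thmmin} therefore give
\begin{equation}
\label{formula}
R_{airm}(K,D,U)=\min_{1\le b\le\lfloor K/(U+1)\rfloor}\frac Kb\left\lceil\frac{b(D+1)}{K}\right\rceil .
\end{equation}
The properties established in \cite[Section IV]{VR} can be read from this formula.

\begin{corollary}
For every $(K,D,U)$ SUICP-SNI,
\[
D+1\le R_{airm}(K,D,U)\le\frac{K}{\lfloor K/(D+1)\rfloor}.
\]
Moreover, $R_{airm}$ agrees with the three known broadcast rates recalled in Section \ref{sec1}:
\begin{enumerate}
\item it tends to $D+1$ as $K\to\infty$ with $D$ and $U$ fixed;
\item it equals $K/\lfloor K/2\rfloor$ when $U=D=1$;
\item it equals $D+1$ when $U+1=\gcd(K,D+1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Every term in \eqref{formula} is at least $D+1$. Since $U\le D$, the value $b=\lfloor K/(D+1)\rfloor$ is allowed, and it makes the ceiling equal to $1$. This proves the two bounds and hence 1). In case 2), the ceiling equals $1$ for every allowed $b$. In case 3), take $b=K/(U+1)$, for which $b(D+1)/K$ is an integer.
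\end{proof}

\section{Discussion}
\label{sec5}

The coding part of the Vaddi--Rajan bound comes down to one observation: two lists of disjoint intervals can be matched by intersection only in left-to-right order. Two further properties of the code follow at once. A cell meets at most two blocks, so each message symbol enters at most two transmissions. The submatrices in Lemma \ref{lemdet} have integer inverses, so the same code works with symbols from any abelian group.

We have not improved the bound. It is not always tight, and \cite{VRred} gives smaller rates for some parameters.

\begin{thebibliography}{10}

\bibitem{VR}
M. B. Vaddi and B. S. Rajan, ``A new upperbound on the broadcast rate of index coding problems with symmetric neighboring interference,'' arXiv:1707.00455, 2017.

\bibitem{BK}
Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 1257--1264.

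\bibitem{MCJ}
H. Maleki, V. Cadambe and S. Jafar, ``Index coding -- an interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, pp. 5402--5432, 2014.

\bibitem{BKL}
A. Blasiak, R. Kleinberg and E. Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, pp. 5811--5823, 2013.

\bibitem{VRcap}
M. B. Vaddi and B. S. Rajan, ``Capacity of some index coding problems with symmetric neighboring interference,'' arXiv:1705.05060, 2017.

\bibitem{VRnear}
M. B. Vaddi and B. S. Rajan, ``Near-optimal vector linear index codes for single unicast index coding problems with symmetric neighboring interference,'' arXiv:1705.10614, 2017.

\bibitem{VRred}
M. B. Vaddi and B. S. Rajan, ``Reduced complexity index codes and improved upperbound on broadcast rate for neighboring interference problems,'' arXiv:1901.07123, 2019.

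\bibitem{HT}
H. D. L. Hollmann and L. M. G. M. Tolhuizen, ``Optimal codes for correcting a single (wrap-around) burst of erasures,'' arXiv:0712.2182, 2007.

\bibitem{KMR}
K. Knauer, L. Mart\'inez-Sandoval and J. L. Ram\'irez Alfons\'in, ``A Tutte polynomial inequality for lattice path matroids,'' arXiv:1510.00600, 2015.

\bibitem{HW}
G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th ed. Oxford University Press, 2008.

\end{thebibliography}
\end{document}
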